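# A SHORT PROOF OF THE SINGULAR VALUE FORMULA FOR A NONCONVEX RANK PENALTY

Claude

*Autonomous unpublished manuscript*

Zhang *et al.* (2025) penalize a rank constraint by an infimum over rank-one decompositions. Their central result identifies this infimum with a sum of concave functions of the smallest singular values. First, we prove this formula from one polar decomposition and two scalar inequalities. The proof uses no majorization theory, min–max principle or known singular value inequality, and it removes one of the original hypotheses. Second, we determine exactly when their accompanying statement about optimal decompositions holds. As printed, it needs two restrictions, and we show that both are necessary. Finally, we derive the exactness of the penalty and its bilinear form.

**Keywords:** low rank, exact penalty, concave function, singular values, polar decomposition.

## 1. Introduction

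In correlation matrix calibration and sensor localization, a prescribed bound on the rank has to be met exactly. Zhang *et al.* (2025) study the problem

$$\min_{X\in\Omega} f(X),\qquad \Omega=\{X\in\mathbb R^{m\times n}:\operatorname{rank}(X)\le r,\ X^{\mathrm T}X\preceq I_n\},\tag{1}$$

where $f$ is continuously differentiable. Fix $d$ with $r\le d\le\min\{m,n\}$. As in their work, $X$ always has rank at most $d$. Its first $d$ singular values are denoted by $\sigma_1\ge\dots\ge\sigma_d\ge0$. A *decomposition* of $X$ is an expression

$$X=\sum_{j=1}^d\lambda_ju_jv_j^{\mathrm T},\qquad \|u_j\|_2=\|v_j\|_2=1,\quad\lambda_j\ge0.\tag{2}$$

No orthogonality is required. Taking $\lambda_j\ge 0$ loses nothing, since signs can be absorbed into $u_j$. For $g:[0,\infty)\to\mathbb R$, put

$$R_g(X)=\inf\Big\{\sum_{j=r+1}^d g(\lambda_j):\ \text{(2) holds}\Big\}.\tag{3}$$

The case $r=0$ is the gauge $G_g(X)$ of Jia *et al.* (2020). On $\mathcal B=\{X:\operatorname{rank}(X)\le d,\ X^{\mathrm T}X\preceq I_n\}$, Zhang *et al.* (2025) consider three models:

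$$\min_{X\in\mathcal B}F_\mu(X):=f(X)+\mu R_g(X),\tag{4}$$

$$\min_{X\in\mathcal B}F^1_\mu(X):=f(X)+\mu\sum_{i=r+1}^d g(\sigma_i),\tag{5}$$

$$\min_{UV^{\mathrm T}\in\mathcal B}F^2_\mu(U,V):=f(UV^{\mathrm T})+\mu\sum_{j=r+1}^d\big[g_1(\|U_{:,j}\|_2)+g_2(\|V_{:,j}\|_2)\big],\tag{6}$$

where $U$ and $V$ have $d$ columns. The models are linked by the formula

$$R_g(X)=\sum_{i=r+1}^d g(\sigma_i).\tag{7}$$

This is their main result, Theorem 1, in the form announced in their abstract and recorded in their Eqn. (14). They assume that

(i) $g$ is concave and nondecreasing on $(0,\infty)$, and $g(0)=0$;

(ii) $t\mapsto g(e^t)$ is convex.

They also call $g$ bounded, which we read as finite-valued because their examples include $x^p$. Their argument combines Schur's majorization theorem, the description of majorization by convex functions, and Horn's inequality for the singular values of a product. It has gaps, which are described in Section 3.1.

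Correct proofs of (7) can be assembled from earlier work. For $r=0$ and $g\ge0$, Valtonen Örnhag *et al.* (2020) deduce it from the subadditivity inequality

$$\sum_i g(\sigma_i(X+Y))\le\sum_i g(\sigma_i(X))+\sum_i g(\sigma_i(Y))\tag{8}$$

(Rotfel'd, 1969; Thompson, 1976; Uchiyama, 2006). Giampouras *et al.* (2020) do the same for $g(x)=x^p$. To reach $r>0$, one applies this case to $T=\sum_{j>r}\lambda_ju_jv_j^{\mathrm T}$ and adds Weyl's inequality $\sigma_{r+i}(X)\le\sigma_i(T)$. This is the shortest earlier route known to us, but its difficulty lies inside (8). The survey of Bourin and Zhang (2026), for instance, reaches (8) through the min–max principle, the lemma of Fan and Hoffman (1955), Thompson's triangle inequality and a subadditivity theorem for positive semidefinite matrices.

The work closest to ours is that of Iglesias *et al.* (2020). In the present notation, they show that $(\lambda_j)$ dominates the image of $(\sigma_i)$ under some doubly stochastic matrix. They obtain that matrix from Theorem 6 of Bhatia and Jain (2015), whose proof uses the Euler decomposition of symplectic matrices and a theorem of Elsner and Friedland. They treat $\operatorname{rank}(X)<d$ by a separate completion argument. We claim no novelty for the existence of this matrix. The simplification here is to construct it directly, in the same way for every rank.

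This paper makes three contributions.

(a) We prove (7) for all $r$ at once and without (ii). The only matrix theorem used is the existence of the singular value decomposition (SVD). Lemma 1 and Theorem 1 contain the whole proof.

(b) The equality case of the same argument settles the printed statement about optimal decompositions (Theorem 2).

(c) We show that each restriction we add to the printed hypotheses is necessary.

Section 2 gives the proofs and the equivalences among (1), (4), (5) and (6). Section 3 gives the counterexamples, and Section 4 concludes.

## 2. Analysis of the penalty model

### 2.1. Penalty function and equivalence between (4) and (5).

**Lemma 1.** *For every decomposition (2), there is an orthogonal matrix $Q\in\mathbb R^{d\times d}$ such that*

$$\sum_{i=1}^dQ_{ij}^2\,\sigma_i\le\lambda_j,\qquad j=1,\dots,d.\tag{9}$$

*Proof.* Take an SVD $X=ADB^{\mathrm T}$ with $D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ and $A^{\mathrm T}A=B^{\mathrm T}B=I_d$. The vectors $a_j=A^{\mathrm T}u_j$ and $b_j=B^{\mathrm T}v_j$ have length at most one, and $D=\sum_j\lambda_ja_jb_j^{\mathrm T}$. Let $C$ be the $d\times d$ matrix with columns $Ce_j=\sqrt{\lambda_j}\,(a_j+b_j)/2$. Since $xy\le(x+y)^2/4$ for real $x,y$, every $z\in\mathbb R^d$ satisfies

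$$z^{\mathrm T}Dz=\sum_j\lambda_j(z^{\mathrm T}a_j)(z^{\mathrm T}b_j)\le\|C^{\mathrm T}z\|_2^2.\tag{10}$$

Let $Q$ be an orthogonal polar factor of $C$, that is, $Q=W_1W_2^{\mathrm T}$ for an SVD $C=W_1SW_2^{\mathrm T}$. Then $C^{\mathrm T}Q=Q^{\mathrm T}C$. Taking $z=Qe_j$ in (10) gives

$$\sum_iQ_{ij}^2\sigma_i\le\|Q^{\mathrm T}Ce_j\|_2^2=\|Ce_j\|_2^2\le\lambda_j.\qquad\blacksquare$$

**Theorem 1.** *Let $g$ satisfy (i), and suppose that $g\ge0$ or $\operatorname{rank}(X)=d$. Then (7) holds for every $0\le r\le d$, and the SVD attains the infimum in (3).*

*Proof.* The SVD is a decomposition, so only the lower bound needs proof. We may assume $r<d$.

If $g\ge0$, then $g(0)\le g(0+)$, so $g$ is concave and nondecreasing on all of $[0,\infty)$. If $\operatorname{rank}(X)=d$, then all $\sigma_i$, and by (9) all $\lambda_j$, lie in $(0,\infty)$. In both cases, (9) and Jensen's inequality give

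$$g(\lambda_j)\ge g\Big(\sum_iQ_{ij}^2\sigma_i\Big)\ge\sum_iQ_{ij}^2\,g(\sigma_i).\tag{11}$$

Since $Q$ is orthogonal, the weights $\theta_i=\sum_{j>r}Q_{ij}^2$ lie in $[0,1]$ and sum to $d-r$. Hence

$$\sum_{j>r}g(\lambda_j)\ge\sum_{i=1}^d\theta_i\,g(\sigma_i)\ge\sum_{i>r}g(\sigma_i).$$

For the last step, put $t=g(\sigma_{r+1})$. The difference of its two sides equals

$$\sum_{i\le r}\theta_i\,\big(g(\sigma_i)-t\big)+\sum_{i>r}(1-\theta_i)\big(t-g(\sigma_i)\big),$$

and every term is nonnegative. ∎

Thus (4) and (5) have the same objective for every nonnegative $g$ satisfying (i). This covers $x^p$ for $0<p\le1$ and the indicator $x^0$ of $x>0$. It also covers $\min\{x,1\}$, which violates (ii). The logarithm is covered when $\operatorname{rank}(X)=d$. Section 3.2 shows that (7) is false in the case that Theorem 1 excludes.

**Remark 1.** The individual devices are classical. Inequality (10) is an explicit rank-one form of the Fan–Hoffman step in the proof of Thompson (1976). Passing between $CC^{\mathrm T}$ and $C^{\mathrm T}C$ is standard in work on unitary orbits (Bourin and Lee, 2012). Averaging with the squared entries of an orthogonal matrix goes back to Schur (1923). The saving comes from testing (10) on the columns of $Q$, which removes every comparison of eigenvalues, including Weyl's inequality for $r>0$.

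Inequality (8) for real matrices now becomes a consequence. Pad $X$ and $Y$ with enough zero rows and columns, join their SVDs into one decomposition of $X+Y$, and apply Theorem 1 with $r=0$.

Zhang *et al.* (2025) phrase their theorem in terms of a decomposition that attains $G_g(X)$, with $\lambda_1\ge\dots\ge\lambda_d$ as in their proof. We call such a decomposition *optimal*. They assert that it satisfies

$$\sum_{j\le r}g(\lambda_j)=\sum_{i\le r}g(\sigma_i),\qquad\sum_{j>r}g(\lambda_j)=\sum_{i>r}g(\sigma_i).\tag{12}$$

Under the assumptions of Theorem 1, the SVD is optimal and satisfies (12). The next theorem says when all optimal decompositions do.

**Theorem 2.** *Under the assumptions of Theorem 1, the following are equivalent:*

*(a) every optimal decomposition of $X$ satisfies (12) for all $r$;*

*(b) $g$ is constant on each interval $[\sigma_{i+1},\sigma_i]$, $1\le i<d$, on which it is affine.*

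*Proof.* Assume (b) and take an optimal decomposition. By Theorem 1 with $r=0$, the two ends of (11) have the same sum over $j$. Hence (11) holds with equality for every $j$.

Equality in Jensen's inequality makes $g$ affine on the convex hull of $\{\sigma_i:Q_{ij}\ne0\}$, and (b) then makes it constant there. So $g(\lambda_j)=g(\sigma_i)$ whenever $Q_{ij}\neq0$, that is,

$$\operatorname{diag}(g(\sigma_i))\,Q=Q\operatorname{diag}(g(\lambda_j)).$$

The two diagonal matrices are similar and both have nonincreasing diagonals. They are therefore equal, which gives (a).

Conversely, suppose that $g$ is affine and nonconstant on $[\beta,\alpha]=[\sigma_{i+1},\sigma_i]$. With $t=(\alpha+\beta)/2$,

$$\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix}=t\,w_+w_+^{\mathrm T}+t\,w_-w_-^{\mathrm T},\qquad w_\pm=\frac1{\sqrt{2t}}\begin{pmatrix}\sqrt\alpha\\ \pm\sqrt\beta\end{pmatrix},\tag{13}$$

and $w_\pm$ are unit vectors. Substitute (13) for the corresponding block of $D$ in $X=ADB^{\mathrm T}$. The coefficients remain ordered, and $2g(t)=g(\alpha)+g(\beta)$, so the new decomposition is optimal. It violates (12) at $r=i$, because $g(t)<g(\alpha)$. ∎

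Condition (b) holds for $x^p$ with $0<p<1$, for $x^0$, and for the logarithm.

### 2.2. Equivalence between (5) and (1).

The next statement is Theorem 2 of Zhang *et al.* (2025). Like its proof there, ours is the usual exact penalization argument (Clarke, 1983; Liu *et al.*, 2020). The only change is that we do not need the truncated SVD to be a nearest point of $\Omega$.

**Theorem 3.** *Let $g(0)=0$ and $g(x)\ge x$ on $[0,1]$. Let $L_f$ be a Lipschitz constant of $f$ on $\mathcal B$ in the Frobenius norm. If $\mu>L_f$, the sets of global minimizers of (1) and (5) coincide.*

*Proof.* For $X\in\mathcal B$, let $X_r\in\Omega$ be the sum of the first $r$ terms of its SVD. Since $\sigma_i\le1$,

$$\|X-X_r\|_{\mathrm F}\le\sum_{i>r}\sigma_i\le\sum_{i>r}g(\sigma_i).$$

Therefore

$$F_\mu^1(X)\ge f(X_r)+(\mu-L_f)\|X-X_r\|_{\mathrm F}.$$

On $\Omega$ we have $F^1_\mu=f$, and by this inequality each point of $\mathcal B\setminus\Omega$ has a strictly larger value of $F^1_\mu$ than some point of $\Omega$. The claim follows. ∎

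### 2.3. Equivalence between (4) and (6).

For completeness, we recall the rescaling argument of Zhang *et al.* (2025).

**Corollary 1.** *Let $g\ge0$ satisfy (i), and let $g(x)=\min\{g_1(a)+g_2(b):a,b\ge0,\ ab=x\}$. Then, for $\mu>0$ and $X\in\mathcal B$,*

$$F_\mu(X)=\min_{UV^{\mathrm T}=X}F_\mu^2(U,V).$$

*In particular, the minimizers of (4) are exactly the products $UV^{\mathrm T}$ formed from minimizers of (6).*

*Proof.* A factorization $X=UV^{\mathrm T}$ gives a decomposition with $\lambda_j=\|U_{:,j}\|_2\|V_{:,j}\|_2$, using arbitrary unit vectors for zero columns. The sum in (6) is therefore at least $\sum_{j>r}g(\lambda_j)\ge R_g(X)$.

For equality, split each $\sigma_j$ as a product $ab$ attaining $g(\sigma_j)$, and scale the two singular vectors by $a$ and $b$. By Theorem 1, the resulting sum is $R_g(X)$. ∎

## 3. Counterexamples

This section shows that the printed theorem of Zhang *et al.* (2025) cannot be proved without the restrictions above. Both examples apply to functions that those authors list as admissible.

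### 3.1. Linear penalty.

Take $g(x)=x$, $d=2$, $r=1$ and $X=\operatorname{diag}(3,1)$. Conditions (i) and (ii) hold. By (13), there is an optimal decomposition with $\lambda_1=\lambda_2=2$, for which (12) would read $2=3$ and $2=1$. Formula (7) remains true by Theorem 1.

The same matrix locates a gap in the original argument. That argument derives $\sum_{j\le r}g(\lambda_j)\ge\sum_{i\le r}g(\sigma_i)$ for every ordered decomposition, which fails here for every strictly increasing $g$. The faulty step identifies the singular values of $\sum_{j\le r}\lambda_ju_jv_j^{\mathrm T}$ with the leading singular values of $X$. In addition, Remark 1 of that paper joins the first $r$ terms of one decomposition to the last $d-r$ terms of another, and such a sum need not equal $X$.

### 3.2. Penalties with negative values.

Let $g$ satisfy (i) and take a negative value, as the logarithm with $g(0)=0$ does. Then $g(\varepsilon)<0$ for all small $\varepsilon>0$. Let $1\le r<d$, and let $X$ be any matrix with $\operatorname{rank}(X)<d$, so that the last term of its SVD is zero.

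If $X\ne0$, take such an $\varepsilon<\sigma_1$. Replace the first SVD term $\sigma_1uv^{\mathrm T}$ by $(\sigma_1-\varepsilon)uv^{\mathrm T}$ and the last by $\varepsilon uv^{\mathrm T}$. If $X=0$, use $\varepsilon(-u)v^{\mathrm T}$ and $\varepsilon uv^{\mathrm T}$ in these two positions. In both cases,

$$R_g(X)<\sum_{i>r}g(\sigma_i),\qquad G_g(X)<\sum_{i=1}^dg(\sigma_i).$$

So (7) fails, and no optimal decomposition can satisfy (12). Under (i) and for $1\le r<d$, the condition "$g\ge0$ or $\operatorname{rank}(X)=d$" is therefore necessary and sufficient for (7).

## 4. Conclusion

After $X$ is diagonalized, the polar factor of the average of its two balanced factors bounds every coefficient of a decomposition from below by an average of the singular values. Jensen's inequality then gives the formula of Zhang *et al.* (2025) throughout its range of validity, without convexity of $g(e^t)$. The equality case gives the correct form of their statement on optimal decompositions. In particular, the equivalences among their models hold for the penalties $x^p$, $0<p\le1$, used in their computations.
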